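# Counterfactual Invariance Without Knowing the Causal Direction: One Way to Pass Stress Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor is counterfactually invariant if intervening on an irrelevant attribute never changes its output. The standard recipe for learning one begins by asking whether the features cause the label or the label causes the features, because the two cases call for incompatible regularizers. We show that in classification this question can be skipped, provided the association is purely spurious and confounding in the causal direction is additive. After a reweighting computed from the observed distribution, a single independence holds in both cases. A single convex objective, followed by calibration, returns the best invariant predictor, and its optimality gap bounds stress test failures. For binary labels there is a closed form: replace each score by its *expectile* level within its group. This works even when confounding, selection and label noise act together and all the usual criteria fail. In the binary case we also determine what knowing the direction is worth: it improves the worst-case effect of an error $\epsilon$ in the data distribution from order $\sqrt\epsilon$ to $O(\epsilon)$. For real-valued labels, the direction must be known.

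## 1 Introduction

Suppose a review classifier changes its answer when we swap one brand name for another. We would like to remove this behavior using ordinary training data in which the brand is recorded.

Veitch, D'Amour, Yadlowsky and Eisenstein [VDYE21] formalized this goal and derived its observable signatures. Write $X$ for the input, $Y$ for the label and $Z$ for the irrelevant attribute. If $Y$ causes $X$, an invariant predictor satisfies $f(X)\perp Z\mid Y$. If $X$ causes $Y$, and $Y$ is confounded with $Z$, it satisfies $f(X)\perp Z$. They concluded that the analyst has to supply the causal structure. Later work proved that no fixed conditional independence is valid across structures [KKS23], and proposed choosing among the standard criteria adaptively [BW26].

We ask whether the two signatures are instances of one law. For finite labels, they have a common source. Each mechanism acts on the joint law of the label and the invariant features through a linear map on the label coordinate. A linear map multiplies all volumes by the same factor. So if we weight examples by volumes, the mechanism cancels, whichever one it was.

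Section 3 turns this observation into a signature and a training objective. Section 4 measures what is lost by not knowing the structure, and shows that the assumptions cannot be dropped. Proofs are in the appendix.

**Counterfactual invariance.** Let $X(z)$ be the input that would be observed if $Z$ were set to $z$.

**Definition 1.1** ([VDYE21]). A predictor $f$ is *counterfactually invariant* if $f(X(z))=f(X(z'))$ almost surely for all $z,z'$.

We write $W$ for the invariant part of the input, called $X_Z^\perp$ in [VDYE21]. It is a counterfactually invariant function of $X$, and every invariant predictor is almost surely a function of it. Our target is the invariant risk minimizer for squared or cross-entropy loss,
$$f^*(X)=\mathbb E[Y\mid W].$$
We observe $(X,Y,Z)$ in one domain. We observe neither $W$ nor any counterfactual. Predictors that agree almost surely are identified.

## 2 Causal Structure

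The label has $k\ge2$ classes and is coded as a standard basis vector of $\mathbb R^k$. The attribute takes finitely many values, which we call groups. Every class occurs in every group with positive probability. Put
$$p_z=P(Z=z),\qquad \pi_z=\mathbb E[Y\mid Z=z],\qquad \eta(x,z)=\mathbb E[Y\mid X=x,Z=z].$$
We assume that the association is *purely spurious* in the sense of [VDYE21], that is, $Y\perp X\mid W,Z$. Then $\eta(X,Z)=\eta_Z(W)$ for some functions $\eta_z$.

### 2.1 The Causal Direction

A model is of **type C** if
$$W\perp Z\quad\text{and}\quad \mathbb E[Y\mid W,Z]=g(W)+c_Z .$$
This is the additive confounded case of [VDYE21, Theorem 4.2]. There $Y=g(W)+\tilde g(U)+\xi$ for a confounder $U$, and we take the noise $\xi$ to be centered given $(W,U,Z)$.

### 2.2 The Anti-Causal Direction

A model is of **type A** if $W\perp Z\mid Y$. This covers the anti-causal graph of [VDYE21], with confounding, selection or both. It also covers the causal direction with selection on $(Y,Z)$, when $Z$ is independent of $(W,Y)$ before selection.

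### 2.3 What the Structures Share

Describe group $z$ by the $\mathbb R^k$-valued measure $\nu_z(B)=\mathbb E[Y\,1\{W\in B\}\mid Z=z]$.

**Definition 2.1.** A purely spurious model is *linked* if $\nu_z=L_z\nu$ for one vector measure $\nu$ and matrices $L_z$ of positive determinant. The matrices $L_{z'z}=L_{z'}L_z^{-1}$ are its *links*.

**Lemma 2.2.** *Models of type A and type C are linked. A linked model remains linked after either of these operations:*

1. *keeping each example with a positive probability that depends only on $(Y,Z)$;*
2. *passing the label through a $Z$-dependent confusion matrix of positive determinant.*

## 3 One Observable Signature

Let $d$ be the dimension of the linear span of the support of $\eta(X,Z)$ given $Z=z$. Let $\eta^{(1)},\dots,\eta^{(d)}$ be independent draws from this conditional law. Writing $\operatorname{vol}$ for the $d$-dimensional volume of a parallelepiped, define
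$$\omega(x,z)=\frac{\mathbb E\operatorname{vol}\big(\eta(x,z),\eta^{(2)},\dots,\eta^{(d)}\big)}{\mathbb E\operatorname{vol}\big(\eta^{(1)},\eta^{(2)},\dots,\eta^{(d)}\big)},\qquad d\tilde P=\omega(X,Z)\,dP .$$
The weight depends only on the observed distribution. It has mean one in each group. We write $\tilde{\mathbb E}$ for expectation under $\tilde P$.

**Theorem 3.1.** *In a linked model, $\omega$ is almost surely bounded away from $0$ and $\infty$, and $W\perp Z$ under $\tilde P$. Hence every counterfactually invariant predictor satisfies*
$$f(X)\perp Z\quad\text{under }\tilde P .$$

This signature holds in models where there is no correct standard criterion to choose.

**Proposition 3.2.** *Let $k=2$. Suppose some link is not diagonal, has a column sum different from one, and does not have two linearly independent nonnegative eigenvectors. If a counterfactually invariant $f$ satisfies any of*
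$$f(X)\perp Z,\qquad f(X)\perp Z\mid Y,\qquad Y\perp Z\mid f(X)$$
*under $P$, then it is uninformative: $Y\perp f(X)\mid Z$.*

Section 5 obtains such a link from confounding followed by selection.

**Binary labels.** For $k=2$ we identify $Y$ and $f^*$ with their first coordinates when convenient. Put $s(x,z)=P(Y=1\mid X=x,Z=z)$, and let $s',s''$ be independent draws of this score from group $z$. Suppose the score is not constant within groups. Then
$$\omega(x,z)=\frac{\mathbb E|s(x,z)-s'|}{G_z},\qquad G_z=\mathbb E|s'-s''| .$$
Define
$$\phi(x,z)=\frac{\mathbb E\,(s(x,z)-s')_+}{\mathbb E\,|s(x,z)-s'|}.$$
This is the level at which $s(x,z)$ is an expectile [NP87] of the scores in its group.

**Theorem 3.3.** *In a linked binary model with $G_z>0$, the variable $\phi(X,Z)$ is almost surely a counterfactually invariant function of $X$ alone, and*
$$f^*(X)=\mathbb E[Y\mid\phi(X,Z)] .$$
*If $\hat\phi$ is computed by the same formula from any bounded score $\hat s$, with $0/0=1/2$, then*
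$$\mathbb E\big[|\hat\phi-\phi|\;\big|\;Z=z\big]\le\frac4{G_z}\,\mathbb E\big[|\hat s-s|\;\big|\;Z=z\big].$$

*Remark 3.4 (Fairness).* Normalizing scores by their within-group *quantile* level is the standard route to demographic parity [Chz+20]. Quantile levels survive additive confounding, but not selection on the label. Expectile levels survive both. So when $Z$ is a protected attribute, expectile normalization gives counterfactual fairness in every linked binary model.

**A single training objective.** Now let $k$ be arbitrary. Put $H=\mathbf 1^\perp\subset\mathbb R^k$ and
$$\Sigma_z=\operatorname{diag}(\pi_z)-\pi_z\pi_z^\top,\qquad \Sigma=\sum_zp_z\Sigma_z,\qquad \Gamma_z=\mathbb E[\eta\eta^\top/\omega\mid Z=z].$$
The matrix $\Sigma$ is positive definite on $H$, and its powers are taken there. With $^+$ denoting the pseudoinverse, recode the label as
$$\tilde Y=\big(\Sigma^{-1/2}(Y-\pi_Z),\ \pi_Z^\top\Gamma_Z^+Y\big)\in H\oplus\mathbb R .$$
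For a square-integrable $f(X)$ with values in $H\oplus\mathbb R$, let $M_z(f)=\mathbb E[\omega ff^\top\mid Z=z]$ and
$$J(f)=\min\{\operatorname{tr}S:\ S\succeq M_z(f)\text{ for all }z\}-2\,\mathbb E\langle f(X),\tilde Y\rangle .$$

The objective is convex in $f$ and has no tuning parameter. Up to a constant, it is the squared error $\tilde{\mathbb E}\|f-\tilde Y/\omega\|^2$ plus a nonnegative penalty. The penalty vanishes exactly when the $M_z(f)$ coincide, which is a second-moment version of the signature.

**Theorem 3.5.** *Suppose that the model is of type A, is of type C, or is binary and linked. Then:*

1. *$J$ has an almost surely unique minimizer, and it is a counterfactually invariant function $h(W)$.*
2. *$\mathbb E[Y\mid h(W)]=f^*(X)$.*
3. *There is $\tau>0$ such that every $f$ satisfies*
$$\tau\,\tilde{\mathbb E}\|f(X)-h(W)\|^2\le J(f)-\min J .$$

*In the three cases one can take $\tau=\min_{y,z}\pi_z(y)$, $\tau=1$, and $\tau=\min_z\det L_z\big/\sum_zp_z\det L_z$, respectively.*

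The procedure is the same in every case. Fit a model that may use $Z$, compute $\omega$ and $\tilde Y$, minimize $J$, and calibrate. The resulting predictor does not use $Z$.

**From the objective to stress tests.** Independence alone does not bound the failure of counterfactual invariance [FE23]. Near-optimality for $J$ does. Suppose the laws of $X(z)$ and $X(z')$ have density at most $\Lambda$ relative to the law of $X$ under $\tilde P$. Both inputs have the same $W$, so part 3 and the triangle inequality give
$$\mathbb E\|f(X(z))-f(X(z'))\|^2\le\frac{4\Lambda}{\tau}\big(J(f)-\min J\big).$$

## 4 Performance Without the Graph

The procedure returns $f^*$ itself, so it inherits the domain shift guarantees of $f^*$. With an exactly known distribution, being told the direction adds nothing. We now ask what it adds when the distribution is only known approximately.

Let $\mathcal M_K$ consist of the linked binary models in which all $p_z$ and $\pi_z(y)$ are at least $1/K$ and all links have $\ell^1$ operator norm at most $K$. Consider two models on the same spaces, with observed laws $P,\hat P$ and targets $f^*,\hat f^*$ taking values in $[0,1]$. Put
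$$\Delta=\mathbb E_P|f^*(X)-\hat f^*(X)| .$$

**Theorem 4.1.** *There is a constant $C$, depending only on $K$, such that for models in $\mathcal M_K$ with $\mathrm{TV}(P,\hat P)\le\epsilon\le1$:*

1. *if both are of type A, or both are of type C, then $\Delta\le C\epsilon$;*
2. *in all cases, $\Delta\le C\sqrt\epsilon$.*

*The square root is sharp. For every $\epsilon\le1/32$, the class $\mathcal M_4$ contains a type A model and a type C model with the same law of $(X,Z)$, with $\mathrm{TV}(P,\hat P)\le\epsilon$, and with $\Delta\ge\sqrt\epsilon/23$.*

Thus, given an $\epsilon$-accurate estimate of $P$, any model consistent with that estimate recovers $f^*$ to within $O(\sqrt\epsilon)$, and no method has a better worst-case order. If the type is known, the error is $O(\epsilon)$.

**Limits of identification.** Each restriction in Theorem 3.5 is needed.

**Theorem 4.2.** *In each of the following settings, there are two models with the same law of $(X,Y,Z)$ and different $f^*$.*

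1. *$Y$ is real-valued, one model is of type A, and the other is of type C.*
2. *$Y$ is binary and both models are causal and confounded, but additivity is dropped.*
3. *$Y$ is binary and both models are anti-causal, but pure spuriousness is dropped.*
4. *$Y$ has three classes and both models are of type C followed by selection.*

In settings 2–4 the two models have the same causal structure, so knowing it would not help. In setting 1 it would. The need to know the direction is therefore a real difference between regression and classification.

## 5 A Worked Example

Let $W$ take three equally likely values in a reference group, with scores $0.1$, $0.2$ and $0.6$. We form three more groups:

- In the first, a confounder adds $0.2$ to every score.
- In the second, positive examples are kept twice as often as negative ones. An anti-causal change of base rate has the same effect.
- In the third, the confounding is followed by the selection.

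| Group | Law of $W$ | Scores | Law of $W$ under $\tilde P$ | $\phi$ |
|---|---|---|---|---|
| Reference | $(1,1,1)/3$ | $1/10,\ 1/5,\ 3/5$ | $(6,5,9)/20$ | $0,\ 1/5,\ 1$ |
| Confounded | $(1,1,1)/3$ | $3/10,\ 2/5,\ 4/5$ | $(6,5,9)/20$ | $0,\ 1/5,\ 1$ |
| Selected | $(11,12,16)/39$ | $2/11,\ 1/3,\ 3/4$ | $(6,5,9)/20$ | $0,\ 1/5,\ 1$ |
| Both | $(13,14,18)/45$ | $6/13,\ 4/7,\ 8/9$ | $(6,5,9)/20$ | $0,\ 1/5,\ 1$ |

The last two columns are constant, as Theorems 3.1 and 3.3 predict. The link from the first row to the last is
$$\frac2{15}\begin{pmatrix}12&2\\-1&4\end{pmatrix}.$$
A vector $(t,1-t)$ is an eigenvector only if $5t^2-4t-2=0$, which has no root in $[0,1]$. So Proposition 3.2 applies, and each of the three standard criteria excludes every informative invariant predictor.

## 6 Related Work

The setting and the target come from [VDYE21]. The correspondence between graphs and independence criteria was extended in [WV22, AV23, KKS23]. Kaur, Kıcıman and Sharma [KKS23] prove that no single conditional independence constraint is valid across their family of graphs. Theorem 3.1 is consistent with this, because its independence holds under a data-dependent change of measure.

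Closest in aim is the work of Behnam and Wang [BW26]. They measure three standard invariances on a common scale and select among them without the graph. Our signature involves no selection. Proposition 3.2 gives models in which no choice among those criteria admits an informative invariant predictor, while Theorems 3.3 and 3.5 recover the optimal one.

Fawkes and Evans [FE23] show that independences cannot certify counterfactual invariance. Our bound uses pure spuriousness and near-optimality in addition. Braun, Daoud and Peña [BDP26] describe the non-identifiability of counterfactual maps through symmetry groups. The last example in Theorem 4.2 also rests on a symmetry.

Quantile post-processing is used for demographic parity in [Chz+20], and for counterfactual fairness with a known latent variable in [GGVL26]. Our proof of Theorem 3.5 uses positive definite matrices that average to the identity, which is the usual optimality certificate for Wasserstein barycenters [AC11]. The linear action of label corruption on class-conditional laws is standard [MROW15]. Expected absolute determinants are volumes of zonoids up to a constant [Vit91], and a canonical change of density for a subspace of $L^1$ goes back to Lewis [Lew78]. We are not aware of an earlier use of volume weights or expectiles for counterfactual invariance.

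## 7 Discussion

In classification, the marginal and conditional signatures can be replaced by one weighted signature, and the best invariant predictor can be found without choosing between them. For binary labels, knowing the direction improves the worst-case error from order $\sqrt\epsilon$ to $O(\epsilon)$.

Causal assumptions remain. Pure spuriousness is substantive, and so is additivity on the probability scale. Linked models also exclude general dependence between $W$ and $Z$, such as selection on the features. Theorem 3.5 is a population statement with exact weights. Our results on estimation error cover only binary labels, and we have run no experiments. A finite-sample theory for many classes is a natural next step.

## References

[AC11] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[AV23] J. R. Anthis and V. Veitch. Causal context connects counterfactual fairness to robust prediction and group fairness. *NeurIPS*, 2023.

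[BDP26] M. Braun, A. Daoud and J. M. Peña. Symmetries of counterfactuals. arXiv:2611.22948.

[BW26] A. Behnam and B. Wang. Structure-agnostic causal representation learning. arXiv:2610.00968.

[Chz+20] E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

[FE23] J. Fawkes and R. J. Evans. Results on counterfactual invariance. arXiv:2307.08519.

[GGVL26] M. Generali Lince, S. Gaucher, J.-J. Vie and P. Loiseau. Counterfactually fair regression via optimal transport. arXiv:2605.28251.

[KKS23] J. N. Kaur, E. Kıcıman and A. Sharma. Modeling the data-generating process is necessary for out-of-distribution generalization. *ICLR*, 2023.

[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[MROW15] A. K. Menon, B. van Rooyen, C. S. Ong and R. C. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.

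[NP87] W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.

[VDYE21] V. Veitch, A. D'Amour, S. Yadlowsky and J. Eisenstein. Counterfactual invariance to spurious correlations: why and how to pass stress tests. arXiv:2106.00545.

[Vit91] R. A. Vitale. Expected absolute random determinants and zonoids. *Ann. Appl. Probab.*, 1991.

[WV22] Z. Wang and V. Veitch. The causal structure of domain invariant supervised representation learning. arXiv:2208.06987.

## A Proofs

Let $\mu_z$ be the law of $W$ in group $z$, so that $d\nu_z=\eta_z\,d\mu_z$. For a nonzero nonnegative vector $v$, write $[v]=v/\mathbf 1^\top v$.

In a linked model, $\nu_{z'}=L\nu_z$ with $L=L_{z'z}$. Summing coordinates gives $d\mu_{z'}=\rho\,d\mu_z$ with $\rho=\mathbf 1^\top L\eta_z$. Therefore
$$\rho\,\eta_{z'}=L\eta_z\quad\mu_z\text{-a.e.},\qquad \pi_{z'}=L\pi_z. \tag{A.1}$$
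Since $L\eta_z\ne0$, we have $\rho>0$, so all the $\mu_z$ have the same null sets. The function $\mathbb E[Y\mid W]$ is the density of $\sum_{z'}p_{z'}\nu_{z'}$ with respect to its coordinate sum. So for any fixed $z$,
$$f^*(X)=[B_z\eta_z(W)]\ \text{ a.s.},\qquad B_z=\sum_{z'}p_{z'}L_{z'z},\qquad \mathbf 1^\top B_z\eta_z\ge p_z. \tag{A.2}$$

### Proof of Lemma 2.2

In type A, take $L_z=\operatorname{diag}(\pi_z)$ and let $\nu$ list the class-conditional laws of $W$.

In type C, fix a group $z_0$. Then $\mu_z=\mu_{z_0}$ and $\eta_z=\eta_{z_0}+\pi_z-\pi_{z_0}$. Take $\nu=\nu_{z_0}$ and $L_z=I+(\pi_z-\pi_{z_0})\mathbf 1^\top$, which has determinant one.

Selection multiplies $\nu_z$ by a positive diagonal matrix. Relabeling multiplies it by the confusion matrix. If $D_z$ is the multiplier, the new conditional label law is $[D_Z\eta_Z(W)]$, so pure spuriousness is preserved. ∎

### Proof of Theorem 3.1

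Let $V_z$ be the span of the support of $\eta_z$ under $\mu_z$. The function
$$N_z(v)=\mathbb E\operatorname{vol}(v,\eta^{(2)},\dots,\eta^{(d)})$$
is a seminorm on $V_z$. Any $v\ne0$ can be completed to a basis by support points, and the volume stays positive near those points. So $N_z$ is a norm. The scores lie in the simplex, which is compact and omits $0$. This gives the bounds on $\omega$.

By (A.1), $V_{z'}=LV_z$. Thus $d$ is the same in all groups, and $L$ multiplies $d$-dimensional volumes in $V_z$ by a constant $j>0$. Volume is homogeneous in each argument, so (A.1) gives
$$\operatorname{vol}\big(\eta_{z'}(w_1),\dots,\eta_{z'}(w_d)\big)\prod_i\mu_{z'}(dw_i)=j\,\operatorname{vol}\big(\eta_z(w_1),\dots,\eta_z(w_d)\big)\prod_i\mu_z(dw_i).$$
Normalize both sides to have mass one, which cancels $j$. Their first marginals are then the laws of $W$ under $\tilde P$ given $Z=z'$ and given $Z=z$. So these laws are equal. ∎

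### Proof of Proposition 3.2

Push each $\nu_z$ forward by $f$, viewed as a function of $W$. The resulting measures $\bar\nu_z$ have the same links. Suppose $f$ is informative. Then the values of $\bar\nu_z$ span $\mathbb R^2$ in some group, and hence in every group. Let $L=L_{z'z}$ be the given link.

- If $f(X)\perp Z$, then $\mathbf 1^\top L\bar\nu_z=\mathbf 1^\top\bar\nu_z$, so $\mathbf 1^\top L=\mathbf 1^\top$.
- If $f(X)\perp Z\mid Y$, then $L\bar\nu_z=D\bar\nu_z$ for a diagonal matrix $D$, so $L=D$.
- If $Y\perp Z\mid f(X)$, then (A.1) for the measures $\bar\nu_z$ shows that $\mathbb E[Y\mid f(X)]$ is almost surely an eigenvector of $L$. This probability vector is not constant.

Each conclusion contradicts a hypothesis. ∎

### Proof of Theorem 3.3

We have $\det\big((t,1-t),(t',1-t')\big)=t-t'$. So in group $z$,
$$2\phi-1=\frac{\mathbb E(s-s')}{\mathbb E|s-s'|}=\frac{\int\det(\eta_z(W),\eta_z(w))\,\mu_z(dw)}{\int|\det(\eta_z(W),\eta_z(w))|\,\mu_z(dw)} .$$
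By (A.1), replacing $z$ by $z'$ multiplies numerator and denominator by the same positive number $\det L/\rho(W)$. Hence $\phi(X,Z)$ is a function of $W$ alone.

Fix $z$. On the convex hull of the support of $s'$, the function $\mathbb E(t-s')_+$ is strictly increasing in $t$, and $\mathbb E(s'-t)_+$ is strictly decreasing. The expectile level is therefore strictly increasing in the score. So $\phi$ determines $\eta_z(W)$, and by (A.2) it determines $f^*$. The tower property gives $\mathbb E[Y\mid\phi]=f^*$.

For the last claim, write $2\phi-1=n/D$ with $n=\mathbb E(s-s')$ and $D=\mathbb E|s-s'|$. Define $\hat n,\hat D$ in the same way from $\hat s$. Let $e=|\hat s-s|$ and $\bar e=\mathbb E[e\mid Z=z]$. Both $|\hat n-n|$ and $|\hat D-D|$ are at most $e+\bar e$, and $D\ge G_z/2$ by the triangle inequality. Thus
$$2|\hat\phi-\phi|=\frac{|(2\hat\phi-1)(D-\hat D)+\hat n-n|}{D}\le\frac{4(e+\bar e)}{G_z}.$$
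Take the expectation in group $z$. ∎

### Proof of Theorem 3.5

Let $\lambda$ be the law of $W$ under $\tilde P$. By Theorem 3.1 it is the same in every group. Put $u_z=d\nu_z/d\lambda$, which equals $\eta/\omega$ in group $z$. These functions are bounded and satisfy
$$u_{z'}=L_{z'z}u_z,\qquad \int u_z\,d\lambda=\pi_z,\qquad \int u_zu_z^\top d\lambda=\Gamma_z .$$
We have $\tilde Y=A_ZY$, where
$$A_zv=\big(\Sigma^{-1/2}(I-\pi_z\mathbf 1^\top)v,\ \pi_z^\top\Gamma_z^+v\big).$$
Set $h_z=A_zu_z$ and $h=\sum_zp_zh_z$. Conditioning on $(X,Z)$ gives
$$\mathbb E\langle f,\tilde Y\rangle=\tilde{\mathbb E}\langle f,h_Z(W)\rangle. \tag{A.3}$$

**Step 1: there are symmetric operators $T_z\succeq\tau I$ with $h_z=T_zh$ and $\sum_zp_zT_z=I$.**

The last coordinate of $h_z$ is $\pi_z^\top\Gamma_z^+u_z$. By the normal equations, it is the orthogonal projection in $L^2(\lambda)$ of the constant $1$ onto the span of the coordinates of $u_z$. That span does not depend on $z$. So we take $T_z$ block diagonal, acting as $1$ on the last coordinate. This is allowed because $\tau\le1$.

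It remains to treat the first block, $b_z=\Sigma^{-1/2}(I-\pi_z\mathbf 1^\top)u_z$. Fix a group $z_0$.

*Type A.* The function $r=\operatorname{diag}(\pi_z)^{-1}u_z$ does not depend on $z$, and $b_z=\Sigma^{-1/2}\Sigma_zr$. Since $\Sigma_z\mathbf 1=0$, we may take $T_z=\Sigma^{-1/2}\Sigma_z\Sigma^{-1/2}$ on $H$. The formula $v^\top\Sigma_zv=\min_c\sum_y\pi_z(y)(v_y-c)^2$ shows that $\Sigma_z\succeq\tau\Sigma_{z'}$ for all $z'$. Hence $T_z\succeq\tau I$.

*Type C.* Here $(I-\pi_z\mathbf 1^\top)L_{zz_0}=I-\pi_{z_0}\mathbf 1^\top$. So $b_z=b_{z_0}$, and we take $T_z=I$.

*Binary and linked.* Here $(I-\pi_z\mathbf 1^\top)u_z=\det(u_z,\pi_z)\,(1,-1)^\top$. So $b_z=\det(L_{zz_0})\,b_{z_0}$. On the line $H$, take $T_z=\det L_z/\sum_{z'}p_{z'}\det L_{z'}$.

**Step 2: the optimality gap.**

If $S\succeq M_z(f)$ for every $z$, then
$$\operatorname{tr}S=\sum_zp_z\operatorname{tr}(T_zS)\ge\sum_zp_z\operatorname{tr}(T_zM_z(f))=\tilde{\mathbb E}\langle f,T_Zf\rangle .$$
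Since $W\perp Z$ under $\tilde P$, we also have $\tilde{\mathbb E}\langle h,T_Zh\rangle=\int\|h\|^2d\lambda$. Using (A.3) and completing the square,
$$J(f)\ge\tilde{\mathbb E}\langle f-h,T_Z(f-h)\rangle-\int\|h\|^2d\lambda .$$
The function $h(W)$ is admissible because $W$ is a function of $X$. Its matrices $M_z(h)$ coincide, so $J(h)=-\int\|h\|^2d\lambda$. This proves parts 1 and 3.

**Step 3: calibration.**

The first block of $A_z$ has kernel $\mathbb R\pi_z$. The vector $\pi_z$ lies in the range of $\Gamma_z$, so $\pi_z^\top\Gamma_z^+\pi_z>0$. Thus $A_z$ is invertible, and $u_z=A_z^{-1}T_zh$. It follows that $f^*=[\sum_zp_zu_z]$ is a function of $h$. The tower property gives part 2. ∎

### Proof of Theorem 4.1

We use $\ell^1$ norms. The constant $C$ and the constants in $O(\cdot)$ depend only on $K$. Hats refer to the second model. Note that $|p_z-\hat p_z|$ and $\|\pi_z-\hat\pi_z\|$ are $O(\epsilon)$.

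**Reduction to the links.** Let $q,\hat q$ be the densities of $(X,Z)$ with respect to a common measure. Both $\int|q-\hat q|$ and $\int\|q\eta-\hat q\hat\eta\|$ are at most $2\epsilon$. So $\min(q,\hat q)$ has mass at least $1-\epsilon$, and
$$\int\min(q,\hat q)\,\|\eta-\hat\eta\|\le4\epsilon .$$
Formula (A.2) holds for both models almost everywhere with respect to $\min(q,\hat q)$. Since $\|[v]-[v']\|\le2\|v-v'\|/\|v\|$, we obtain
$$\Delta\le C\epsilon+C\max_{z,z'}\mathbb E_P\big[\|(L_{z'z}-\hat L_{z'z})\eta\|\;\big|\;Z=z\big]. \tag{A.4}$$
If the models have the same type, use the explicit links from Lemma 2.2. They are bounded and differ by $O(\epsilon)$, which proves part 1.

**The general upper bound.** Fix $z,z'$, omit them from the links, and put $R=\hat L^{-1}L$. Then $\|R\|\le K^2$ and $\det R>0$. By (A.1), $R\pi_z=\pi_z+O(\epsilon)$. By (A.4), it suffices to bound $\mathbb E_P[\|(R-I)\eta\|\mid Z=z]$.

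Let $F_z(\ell)=\mathbb E_P[|\ell^\top\eta|\mid Z=z]$. The bound on $\int\|q\eta-\hat q\hat\eta\|$ gives $|F_z(\ell)-\hat F_z(\ell)|\le C\epsilon\|\ell\|$ in every group. By (A.1), $F_{z'}(\ell)=F_z(L^\top\ell)$, and likewise with hats. Combining these facts,
$$|F_z(R^\top\ell)-F_z(\ell)|\le C\epsilon\|\ell\| .$$

Work in group $z$. With $v=(1,-1)^\top$, write
$$\eta=\pi_z+tv,\qquad Rv=\theta\pi_z+\kappa v,\qquad \sigma=\mathbb E|t|\le1 .$$
The basis $(\pi_z,v)$ has determinant $-1$, so $|\theta|,|\kappa|\le C$. For $|a|\le1$, choose $\ell$ with $\ell^\top\pi_z=a$ and $\ell^\top v=1$. Then
$$\big|\,\mathbb E|a+(\kappa+a\theta)t|-\mathbb E|a+t|\,\big|\le C\epsilon. \tag{A.5}$$

Taking $a=0$ gives $\big||\kappa|-1\big|\sigma\le C\epsilon$. Since $0<\det R=\kappa+O(\epsilon)$, it follows that $|\kappa-1|\sigma\le C\epsilon$. We may therefore replace $\kappa$ by $1$ in (A.5).

Next take $|a|=\sigma/4$ with $a\theta\ge0$. The convex function $\psi(b)=\mathbb E|a+bt|$ satisfies $\psi(1)-\psi(0)\ge\sigma-2|a|=\sigma/2$. Hence
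$$C\epsilon\ge\psi(1+a\theta)-\psi(1)\ge|\theta|\sigma^2/8 .$$
As $|\theta|\le C$, this gives $|\theta|\sigma\le C\sqrt\epsilon$. Finally,
$$\mathbb E\|(R-I)\eta\|\le C\epsilon+|\theta|\sigma+2|\kappa-1|\sigma\le C\sqrt\epsilon .$$
This proves part 2.

**Sharpness.** Put $\delta=\sqrt{2\epsilon}\le1/4$. In both models, $Z$ is a copy of a confounder that is uniform on $\{\pm1\}$, and $P(Y=1\mid Z=z)=\frac12+\frac z4$.

In the first model, $W$ has density $(1+(2Y-1)\delta w)/2$ on $[-1,1]$ given $(Y,Z)$, and
$$X(z)=\big(W+z\delta(W^2-1)/4,\ z\big).$$
The first coordinate is strictly increasing in $W$. So $W$ is the invariant part of $X$, and the model is of type A. Write $X=(V,Z)$. Then $(V+1)/2$ is the conditional distribution function of $W$ given $Z$, evaluated at $W$. So $V$ is uniform on $[-1,1]$ and independent of $Z$. Bayes' rule gives
$$s=\frac12+\frac Z4+\frac{3\delta}8\cdot\frac W{1+Z\delta W/2},\qquad f^*=\frac12+\frac{\delta W}2 .$$

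In the second model, $V$ is uniform and independent of $Z$, $X(z)=(V,z)$, and
$$\hat s=\frac12+\frac Z4+\frac{3\delta V}8,\qquad \hat f^*=\frac12+\frac{3\delta V}8 .$$
This model is of type C. The links have norm at most $3$ in both models, so both lie in $\mathcal M_4$.

Since $|V-W|\le\delta/4$,
$$|s-\hat s|\le\tfrac{3\delta}8\big(\delta+\tfrac\delta4\big)\le\tfrac{\delta^2}2=\epsilon .$$
The laws of $(X,Z)$ agree, so $\mathrm{TV}(P,\hat P)\le\epsilon$. On the other hand,
$$\Delta\ge\tfrac\delta8\,\mathbb E|V|-\tfrac{\delta^2}8\ge\tfrac\delta{32}\ge\tfrac{\sqrt\epsilon}{23}.\qquad∎$$

### Proof of Theorem 4.2

Throughout, $Z$ is a copy of the confounder, so $Y$ may depend on $Z$ without being caused by it.

**1.** Let $Z$ be uniform on $\{\pm1\}$, and let $N_1,N_2$ be independent standard normals, independent of $Z$. Put $Y=Z+N_1$, $W=Y+N_2$ and $X(z)=(W,z)$. This model is of type A, and $f^*$ is a function of $W$.

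Now let $V=W-Z=N_1+N_2$, which is independent of $Z$. Then $Y=V/2+Z+(N_1-N_2)/2$, and the last term is independent of $(V,Z)$. So the type C model with $X(z)=(V+z,z)$ has the same observed law. Its target is $(W-Z)/2$, which is not a function of $W$.

**2.** Take the observed law of the first model in the sharpness proof, with $\delta=1/4$. Let $W'$ be uniform on $[-1,1]$ and independent of $Z$. Set either $X(z)=(W',z)$ or $X(z)=(zW',z)$, and draw $Y$ with probability $s(X,Z)$.

Both models are causal, confounded and purely spurious, and both have the given law. Since $|s-\hat s|\le\delta^2/2$, their targets are within $\delta^2/2$ of $\frac12+\frac{3\delta V}8$ and of $\frac12$, respectively. So the targets differ whenever $|V|>2/3$.

**3.** Take the first model in the sharpness proof. Modify it by building $X(1)$ and $X(-1)$ from two copies of $W$ that are independent given $Y$. The observed law is unchanged. The first coordinates of $X(1)$ and $X(-1)$ now have a positive joint density on $[-1,1]^2$, so every invariant predictor is constant. The target changes from $\frac12+\frac{\delta W}2$ to $\frac12$.

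**4.** Let $\alpha=(7,2,1)^\top/10$ and $\beta=(2,1,7)^\top/10$, and put
$$L=\operatorname{diag}(\beta)^{-1}\big(I+(\beta-\alpha)\mathbf 1^\top\big)\operatorname{diag}(\alpha).$$
Let $a=(1,-1,0)^\top$, so that $\Pi=I-aa^\top$ swaps the first two coordinates. The same formula applied to $\Pi\alpha,\Pi\beta$ gives $\hat L=\Pi L\Pi$. Both $L$ and $\hat L$ fix $\mathbf 1$.

Direct calculation gives $a^\top La=19/4$ and $a^\top L^{-1}a=113/140$. The matrix $R=\hat L^{-1}L=\Pi L^{-1}\Pi L$ fixes $\mathbf 1$, has determinant one, and has trace $(a^\top La)(a^\top L^{-1}a)-1$. Its other two eigenvalues therefore have product $1$ and sum $1027/560\in(-2,2)$. So $R$ is conjugate to a nontrivial rotation on an invariant plane $E$ with $\mathbf 1\notin E$. Let $m$ be the image of the uniform law on a small circle under this conjugacy. It is an $R$-invariant, symmetric law on an ellipse in $E$.

Let $Z$ be uniform on $\{0,1\}$. Independently, let $W$ have law $(1+\alpha^\top w)\,m(dw)$. Set
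$$\mathbb E[Y\mid W,Z]=[\operatorname{diag}(\alpha)(\mathbf 1+W)]+Z(\beta-\alpha),\qquad X(0)=(W,0),\quad X(1)=(LW,1).$$
For a small ellipse this is a valid type C model. Keep class $y$ with probability $0.1/\alpha_y$ in group $0$ and $0.1/\beta_y$ in group $1$. After selection the groups are equally likely, and
$$\nu_0(dw)=\tfrac13(\mathbf 1+w)\,m(dw),\qquad \nu_1(dw)=\tfrac13(\mathbf 1+Lw)\,m(dw).$$
The observed law depends on $(\alpha,\beta)$ only through the image of $m$ under $L$. Since $L=\hat LR$, the model built from $\Pi\alpha,\Pi\beta$ and the same $m$ has the same observed law.

At $X=(w,0)$, the two targets are $[2\cdot\mathbf 1+w+Lw]$ and $[2\cdot\mathbf 1+w+\hat Lw]$. Suppose they agree almost everywhere. By continuity, the cross product of the two unnormalized vectors vanishes on the whole ellipse. Its odd part in $w$ gives $\mathbf 1\times(L-\hat L)w=0$. Applying $\hat L^{-1}$ to $(L-\hat L)w\in\mathbb R\mathbf 1$ gives $(R-I)w\in\mathbb R\mathbf 1\cap E=\{0\}$. This is impossible, because $R$ fixes no nonzero vector of $E$. ∎
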